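# Accelerated and Memory-Optimal Zeroth-Order Optimization via Implicit Kalman Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimizers are chosen for their small memory footprint. For $n$ parameters and condition number $\kappa$, in-place methods use about $n\kappa$ function evaluations. Accelerated methods use about $n\sqrt\kappa$, but keep vectors with order $\log\kappa$ bits per parameter. We show that acceleration needs only a constant number of bits per parameter on quadratic and nearly quadratic losses. Our algorithm, Implicit Kalman Elimination (IKE), computes a Newton step from $O_\delta(n\kappa^{1/2+\delta})$ evaluations in $O_\delta(n)$ bits, up to an additive polylogarithmic term, for every $\delta>0$. It runs a Kalman covariance recursion over random subspaces while storing neither a covariance nor a full-precision vector of length $n$. For every smooth strongly convex loss, we obtain this rate together with a total memory that is optimal up to a constant factor. For quadratics, the total memory is within $O_\delta(1)$ bits per parameter of the size of the answer.

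## 1. Introduction

ZO optimization has become a standard way to fine-tune large models when memory is scarce. MeZO (Malladi et al., 2023) regenerates its perturbations from seeds and stores little besides the weights. BSZO (Feng and Huang, 2026) adds a Kalman filter that combines measurements in a $k$-dimensional random subspace, using $O(k^2)$ more numbers. Both take gradient-type steps, so their cost on ill-conditioned problems is of order $n\kappa$ evaluations.

Momentum lowers this cost to $n\sqrt\kappa$ (Nesterov and Spokoiny, 2017), at the price of another vector. There is also a second price. The usual finite-precision analyses of gradient descent, momentum and conjugate gradients all store iterates with order $\log\kappa$ bits per coordinate, even when only one digit of the solution is wanted. A coarser vector has rounding errors in the steep directions that hide the gradient in the flat ones.

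Feng and Huang ask for a better trade-off between speed and memory. We study the strongest form of their question: can one algorithm use nearly the fewest evaluations and nearly the fewest bits?

We propose **Implicit Kalman Elimination (IKE)**, which does so. It splits the space into about $\log\kappa$ random blocks and eliminates them one at a time. Each pivot is the innovation covariance of a Kalman filter, and the condition numbers of the pivots multiply to little more than $\kappa$. Pivots are recomputed whenever they are needed. All levels of the recursion share four registers, each of the length of one block.

Our contributions are the following.

1. We solve positive definite systems with $O(B)$ bits per unknown and about $n\kappa^{1/2+O(\log B/B)}$ scalar queries, for any $B\ge2$ (Theorem 4.1 and Corollary 4.2). To our knowledge, this is the first solver that approaches the conjugate gradient rate in less memory than one vector of $\log\kappa$-bit numbers. The result is also new for matrix-vector queries.
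2. We minimize smooth strongly convex losses to relative accuracy $\varepsilon$ with $O_\delta(n\kappa^{1/2+\delta}\log(1/\varepsilon))$ evaluations and memory of optimal order (Theorem 4.3). For quadratics, the total memory is $\log_2(1/\varepsilon)+O_\delta(1)$ bits per parameter.

## 2. Related Work

**Memory-Efficient Zeroth-Order Optimization.** Besides MeZO and BSZO, AdaMeZO (Cai et al., 2026) avoids moment buffers by replaying recent perturbations. These methods do not have accelerated worst-case guarantees. Dorn et al. (2026) prove that randomized algorithms need $\Omega(n\min\{n,\sqrt\kappa\})$ exact values on quadratics, whatever their memory.

**Memory in Optimization and Linear Algebra.** Woodworth and Srebro (2019) posed the problem of trading bits against queries, and we count memory as they do. For nonsmooth losses, Marsden et al. (2022) show that optimal query complexity requires superlinear memory. For linear systems, conjugate gradients works with $O(n\log(n\kappa/\varepsilon))$ bits (Musco et al., 2018). Liu et al. (2025) solve integer systems of any condition number in $O(n\log n)$ bits and $\tilde O(n^2\,\mathrm{nnz})$ time. Both bounds allow full-length vectors of logarithmic precision.

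**Register Programs and Sketching.** Reusing occupied registers is due to Ben-Or and Cleve (1992) and underlies catalytic computation (Buhrman et al., 2014). Barnes et al. (1998) use blocking and a choice of offset for reachability in sublinear space. Chakraborty et al. (2026) compute matrix powers up to $2^{\Theta(\sqrt{\log n})}$ in polynomial time and sublinear catalytic space. Dereziński and Sidford (2025) use nested sketches to save time, and we borrow a sketching estimate from Halko et al. (2011). Our new ingredients are a telescoping bound for random pivots and a nested inversion scheme whose cost and precision do not compound badly.

## 3. Method

### 3.1 Preliminaries

Logarithms are base 2. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathrm{polylog}$ for $\log^{O(1)}(n\kappa/\varepsilon)$.

**Assumption 3.1.** The loss $\mathcal L\in C^2(\mathbb R^n)$ satisfies $\mu I\preceq\nabla^2\mathcal L\preceq LI$. Its Hessian is $\rho$-Lipschitz, where $\rho\in[0,\infty]$. Its minimizer satisfies $\|\theta^*\|\le R$.

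These bounds are known to the algorithm. Put
$$\kappa=L/\mu,\qquad \chi=2+\rho R/\mu .$$
Quadratics have $\chi=2$. We take $\kappa\ge2$ and rescale so that $\mu=R=1$. We also assume $|\mathcal L(0)|\le\kappa$, so that function values have short expansions.

**Definition 3.2.** The *memory* of an algorithm counts all its bits, including weights, seeds and counters. The coordinates of a query point are generated from memory on demand. The oracle returns the loss within $(n\kappa/\varepsilon)^{-C}$, and a repeated query receives the same answer. The oracle's own workspace is not counted.

**Definition 3.3.** A *probe* of a pair $(H,g)$ returns $u^\top Hv$ or $u^\top g$ within $(n\kappa/\varepsilon)^{-C}$. Here $\|u\|,\|v\|\le1$, and both vectors are generated on demand. Probes are repeatable.

If $H=\nabla^2\mathcal L(\theta)$, $g=\nabla\mathcal L(\theta)$ and $\rho\le\kappa$, a probe costs at most four evaluations. Indeed,
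$$u^\top g=\frac{\mathcal L(\theta+tu)-\mathcal L(\theta)}{t}+O(\kappa t),$$
$$u^\top Hv=\frac{\mathcal L(\theta+tu+tv)-\mathcal L(\theta+tu)-\mathcal L(\theta+tv)+\mathcal L(\theta)}{t^2}+O(\rho t).$$
For the rest of this section, $I\preceq H\preceq\kappa I$ and $\|H^{-1}g\|\le1$. The goal is to compute $H^{-1}g$.

### 3.2 Posterior Covariance in Random Subspaces

Fix an integer $1\le m\le\log\kappa$ and set
$$s=4+\lceil(\log\kappa)/m\rceil,\qquad D=ms,\qquad w=n/D,\qquad k=2n/m .$$
Pad $H$ with an identity block and $g$ with zeros so that $w$ is an even integer and $w\ge Cs^3\log^2n$. This adds only $\log^{O(1)}\kappa$ coordinates.

Draw independent *strips* $Y_1,\dots,Y_{D+1}\in\mathbb R^{n\times w}$ with nearly Gaussian entries. Appendix A.1 generates them from polylogarithmic seeds. Define $\Sigma_i$ by
$$v^\top\Sigma_iv=\min\{(v+y)^\top H(v+y):\ y\in\operatorname{span}(Y_1,\dots,Y_i)\}.$$
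This is the covariance of an $\mathcal N(0,H)$ vector after its inner products with the columns of $Y_1,\dots,Y_i$ have been observed.

The kernel of $\Sigma_i$ is that span, and its other eigenvalues are at least 1. The total variance $\tau_i=\operatorname{tr}\Sigma_i$ is nonincreasing and lies in $[w,n\kappa]$ for $i<D$. Put $\tau_{-1}=n\kappa$.

An *offset* $o\in\{0,\dots,s-1\}$ groups the strips into blocks. Let $i_1<\dots<i_J$ be the integers in $[1,D-3]$ congruent to $o$ modulo $s$, so that $J\le m$. Put $i_0=0$ and $i_{J+1}=D+1$, and define
$$Z_j=[Y_{i_{j-1}+1},\dots,Y_{i_j}],\qquad S_j=\Sigma_{i_j},\qquad P_j=Z_j^\top S_{j-1}Z_j .$$
Each block has at most $k$ columns. The Kalman covariance update is
$$S_j=S_{j-1}-S_{j-1}Z_jP_j^{+}Z_j^\top S_{j-1}.\tag{1}$$

The algorithm does not know the variances, so it guesses them. A *schedule* consists of an offset and powers of two $t_1\ge t_1'\ge\dots\ge t_J\ge t_J'$ in $[w,2n\kappa]$. With $t_0=2n\kappa$, it determines
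$$\overline\sigma_j=C_1s\,t_j,\qquad \underline\sigma_j=c_1s^{-4}t_j'\ \ (j\le J),\qquad \underline\sigma_{J+1}=c_1w/s,\qquad K_j=\overline\sigma_{j-1}/\underline\sigma_j .$$
Here $C_1\ge4$ and $c_1\le1$ are absolute constants. Hence $K_j\ge4$, and $1\le\overline\sigma_{j-1}/\overline\sigma_j\le K_j$ for $j\le J$. The schedule is *admissible* if
$$\prod_{j=1}^{J+1}K_j\le\kappa\,s^{C_2m}.\tag{2}$$
Since $\log(D\kappa)=O(ms)$, there are at most $s\binom{O(ms)}{2m}=s^{O(m)}$ schedules.

**Lemma 3.4.** For suitable absolute $c_1,C_1,C_2$, with probability at least $1/2$ some admissible schedule has these properties:

(a) $\|Z_a^\top S_jZ_a\|\le\overline\sigma_j$ whenever $0\le j<a\le J+1$.

(b) $P_j\succeq\underline\sigma_jI$ for $1\le j\le J$.

(c) The nonzero eigenvalues of $P_{J+1}$ are at least $\underline\sigma_{J+1}$, and $S_{J+1}=0$.

The proof bounds each pivot by the total variances just before and just after its block. The resulting ratios nearly telescope.

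### 3.3 Posterior Update Without Storage

Let the columns of $E$ be at most $k$ standard basis vectors. To compute $E^\top H^{-1}g$, introduce two formal blocks $Z_{\rm out}=H^{-1}E$ and $Z_{\rm in}=H^{-1}g$. For $a\in\{j+1,\dots,J+1,{\rm out}\}$ and $b\in\{j+1,\dots,J+1,{\rm in}\}$, define $G^j_{ab}=Z_a^\top S_jZ_b$, with the one exception
$$G^j_{\rm out,in}=Z_{\rm out}^\top(S_j-H)Z_{\rm in}.$$
At $j=0$ these matrices are $Z_a^\top HZ_b$, $E^\top Z_b$, $Z_a^\top g$ and $0$. Each can be applied to a stored vector with at most $k$ probes. At $j=J+1$, property (c) gives $G^{J+1}_{\rm out,in}=-E^\top H^{-1}g$.

Give ordinary indices the weight $\overline\sigma_j$, and give "in" and "out" the weight $\kappa$. Let $F^j_{ab}$ be $G^j_{ab}$ divided by the geometric mean of its two weights. Under Lemma 3.4, Cauchy–Schwarz and $0\preceq S_j\preceq H$ give $\|F^j_{ab}\|\le1$. By (1),
$$F^j_{ab}=\gamma\Big(F^{j-1}_{ab}-F^{j-1}_{aj}\big(F^{j-1}_{jj}\big)^{+}F^{j-1}_{jb}\Big).\tag{3}$$
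The scalar $\gamma\in[1,K_j]$ is determined by the schedule and the indices. The nonzero eigenvalues of $F^{j-1}_{jj}$ lie in $[1/K_j,1]$.

Giving each level of (3) its own workspace would use up the saving. We therefore evaluate it on four shared registers $\mathsf R_1,\dots,\mathsf R_4\in\mathbb R^k$. Smaller matrices, including identities, are padded with zeros.

**Definition 3.5.** A *program* is a sequence of instructions. An instruction swaps two registers, multiplies one by a nonzero scalar, or performs $\mathsf R_p\mathrel{+}=A\mathsf R_q$ with $p\ne q$. In the last case, $A$ is some $F^0_{ab}$ or a multiple of a padded identity.

A program *adds* a matrix $A$ if, for all initial contents, its only net effect is $\mathsf R_1\mathrel{+}=A\mathsf R_2$. Its *distortion* is the largest norm of the linear map of any prefix, or of the inverse of that map.

After renaming registers and flipping signs, such a program performs $\mathsf R_p\mathrel{+}=\pm A\mathsf R_q$ for any $p\ne q$. We refer to this as a *call*. A sum of matrices takes one call to each. A scalar multiple takes one call, with the source register scaled before and after. A product $AA'$ takes two calls to each factor (Ben-Or and Cleve, 1992):
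$$\mathsf R_1\mathrel{-}=A\mathsf R_3,\quad \mathsf R_3\mathrel{+}=A'\mathsf R_2,\quad \mathsf R_1\mathrel{+}=A\mathsf R_3,\quad \mathsf R_3\mathrel{-}=A'\mathsf R_2 .$$

The *outer distortion* of a program is its distortion when each call counts as one instruction. The true distortion is at most the outer distortion times the largest distortion of a called program. This holds because every prefix consists of an outer prefix followed by part of one call.

**Definition 3.6.** A matrix $A$ is *$(T,\beta)$-computable* if, for every real $\alpha\ge1$, some $\tilde A$ with $\|\tilde A-A\|\le2^{-\alpha}$ is added by a program of length at most $T\alpha^3$ and distortion at most $2^{\beta+\Lambda\alpha}$. We call $\alpha$ the *accuracy* of $\tilde A$. The absolute constant $\Lambda$ is fixed in Appendix A.3.

**Lemma 3.7.** Let $K\ge4$, $\ell=\log K$ and $1\le\gamma\le K$. Suppose $F,A,A',P$ have norm at most 1 and are $(T,\beta)$-computable, and $P$ is symmetric with $P\succeq I/K$. Then $\gamma(F-AP^{-1}A')$ is $(C\sqrt K\ell^4T,\ \beta+C\ell)$-computable.

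The cost factor depends only on the condition number of the current pivot, although the inner levels must be computed to high accuracy. This is what permits order $\log\kappa$ levels.

### 3.4 Algorithm

**Algorithm 1: Implicit Kalman Elimination**

1. Draw seeds for the strips.
2. For each admissible schedule:
   - Define $\hat x$ in groups of $k$ coordinates. A group is obtained by running the program for (3) from $\mathsf R_2=e_1$, with the other registers zero, and reading $-\kappa\mathsf R_1$.
   - Abandon the schedule if a register overflows.
   - Estimate $\|H\hat x-g\|$ within $\varepsilon/4$, recomputing groups as needed.
   - If the estimate is at most $\varepsilon/2$, output $\hat x$ group by group and stop.
3. Return to step 1.

**Table 1.** Minimizing a quadratic to relative accuracy $\varepsilon$. Memory includes the weights and omits polylogarithmic additive terms. Earlier methods are listed with their usual finite-precision implementations.

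| Method | Evaluations, up to logarithms | Bits per parameter |
|---|---|---|
| In-place gradient-type methods | $n\kappa$ | $O(\log(n\kappa/\varepsilon))$ |
| Momentum or conjugate gradients | $n\sqrt\kappa$ | $O(\log(n\kappa/\varepsilon))$ |
| Elimination with a stored Hessian | $n^2$ | $O(n\log(n\kappa/\varepsilon))$ |
| Theorem 4.3 | $n\kappa^{1/2+\delta}$ | $\log(1/\varepsilon)+O_\delta(1)$ |

## 4. Theoretical Analysis

**Theorem 4.1.** Let $I\preceq H\preceq\kappa I$, $\|H^{-1}g\|\le1$, $0<\varepsilon\le1/2$ and $1\le m\le\log\kappa$. Algorithm 1 halts almost surely and writes to an output stream a vector $\hat x$ with $\|\hat x-H^{-1}g\|\le\varepsilon$. It uses
$$O\Big(\frac nm\log\frac\kappa\varepsilon\Big)+\mathrm{polylog}\ \text{ bits}$$
and, in expectation,
$$n\sqrt\kappa\,\Big(2+\frac{\log\kappa}{m}\Big)^{O(m)}\log^{O(1)}\frac\kappa\varepsilon\ \text{ probes}.$$
If a query instead gives read access to a product $Hv$, and $g$ is readable, the query bound holds without the factor $n$.

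Taking $m=\max\{1,\lfloor(\log\kappa)/B\rfloor\}$ gives the following.

**Corollary 4.2.** Let $B\ge2$ and $\varepsilon\ge\kappa^{-O(1)}$. Then $O(Bn)+\mathrm{polylog}$ bits and
$$n\,\kappa^{1/2+O(\log B/B)}(B\log 2\kappa)^{O(1)}$$
expected probes suffice. In particular, for each $\delta>0$, $O_\delta(n)+\mathrm{polylog}$ bits and $O_\delta(n\kappa^{1/2+\delta})$ expected probes suffice.

Any $B\to\infty$ gives the exponent $1/2+o(1)$. When $\varepsilon$ is an inverse power of $\kappa$, the working memory is asymptotically smaller than the output.

We now turn to general losses, and count the output as memory.

**Theorem 4.3.** Under Assumption 3.1, let $0<\delta\le1/2$ and $0<\varepsilon\le1/5$. A randomized ZO algorithm returns $\hat\theta$ with $\|\hat\theta-\theta^*\|\le\varepsilon R$, using an expected
$$O_\delta\big(n\kappa^{1/2+\delta}\log(1/\varepsilon)\big)$$
evaluations and a total memory of
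$$n\log(1/\varepsilon)+O_\delta\big(n\log\min\{\kappa,\chi\}\big)+\mathrm{polylog}\ \text{ bits}.$$

The exponent $1/2$ cannot be lowered. Dorn et al. (2026, Corollary 2.4) show that function error at most $\min\{\mu R^2,LR^2/32\}$, with probability $2/3$, requires $\Omega(n\min\{n,\sqrt\kappa\})$ exact values on quadratics. For $32\le\kappa\le n^2$, Theorem 4.3 reaches this error at $\varepsilon=\kappa^{-1/2}$.

An elementary counting argument shows that the memory cannot be lowered either.

**Proposition 4.4.** Let $n\ge2$ and $\varepsilon\le1/5$. Suppose an algorithm with $M$ bits and $T$ queries stores an $\varepsilon R$-accurate point with probability $2/3$ for every loss in Assumption 3.1. It may use a free read-only random string. Then
$$M\ge n\log(1/\varepsilon)-1,\qquad M+\log T\ge(n-1)\big(\tfrac13\log\min\{\kappa,\chi\}-C\big).$$
The first bound already holds for quadratics.

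Among algorithms with at most $2^n$ queries, the memory in Theorem 4.3 is therefore optimal up to a factor depending on $\delta$ and the polylogarithmic term.

## 5. Conclusion

On smooth strongly convex losses, nearly optimal speed and optimal order of memory can be had together. Ill-conditioning alone does not force more bits per parameter, even at a nearly accelerated rate.

The result concerns oracle complexity. The constants are large, the evaluations must be accurate to $O(\log(n\kappa/\varepsilon))$ bits, and we report no experiments. Minibatch noise and nonconvex losses are not covered. We do not know whether the factor $\kappa^\delta$ is necessary at $O(n)$ bits.

## A. Theoretical Proofs

### A.1 Auxiliary Lemmas

Let $p=\lceil Cs^2\log n\rceil$. The seed of a strip is a random polynomial of degree less than $4p$ over a field of size $2^b$, where $b=\lceil C\log n\rceil$. Its values at distinct points select $4p$-wise independent dyadic cells of $[0,1]$, one for each entry. The entry is the Gaussian quantile of the cell's midpoint, rounded to $b$ fractional bits. All seeds together take polylogarithmic space.

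**Lemma A.1 (Random Strips).** Let $Y$ consist of consecutive strips, with $q\le4sw$ columns in total. Fix a matrix $A$ with $n$ columns. Fix an $n\times d$ matrix $U$ with orthonormal columns, where $w/2\le|d-q|\le w$. Each statement below holds with probability at least $1-n^{-5}$.

(i) $\|AY\|\le C(\|A\|_F+\sqrt q\|A\|)$.

(ii) $\|AY\|_F\le C\sqrt q\|A\|_F$.

(iii) If $\|A\|_F^2\ge C_0q\|A\|^2$, for an absolute constant $C_0$, then $\|AYx\|\ge c\|A\|_F\|x\|$ for all $x$.

(iv) The $\min\{d,q\}$-th singular value of $U^\top Y$ is at least $cw/\sqrt q$.

*Proof.* **Step 1: Independent Gaussians.** Gaussian concentration and a $1/10$-net give
$$\tfrac12\|A\|_F-C\sqrt q\|A\|\le\|AYx\|\le2\|A\|_F+C\sqrt q\|A\|$$
for all unit $x$, with failure probability $2e^{-q}$. Concentration also gives (ii), with failure probability $e^{-q/2}$.

The singular values of a $d_1\times d_2$ Gaussian matrix, $d_1\ge d_2$, lie within $\sqrt{d_2}+u$ of $\sqrt{d_1}$, with failure probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001). Taking $u=(\sqrt{d_1}-\sqrt{d_2})/2$ gives (iv), together with the upper bound $C\sqrt q$.

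In each case, a symmetric matrix $M$ with entries quadratic in $Y$ has spectrum in an interval $[a_-,a_+]$, except with probability $2e^{-cw/s}$. The matrix is $Y^\top A^\top AY$, its trace, or the smaller Gram matrix of $U^\top Y$. We may take $a_+\ge2a_-$. In (i) and (ii), $a_-=0$. In (iii) and (iv), $a_+/a_-\le Cs^2$.

**Step 2: Limited independence.** Let $N=(2M-(a_++a_-)I)/(a_+-a_-)$. It has at most $4n$ rows, and always $\|N\|\le C(1+\|Y\|_F^2)$. By Cauchy–Schwarz on the failure event,
$$\mathbb E\operatorname{tr}N^{2p}\le4n\big(1+e^{-cw/s}n^{Cp}\big)\le8n,$$
because $w\ge Cs^3\log^2n$ with a large constant.

This trace is a polynomial of degree $4p$, so the bound also holds for $4p$-wise independent Gaussians. Markov's inequality gives $\|N\|\le1+c/s^2$ except with probability $n^{-6}$. The spectrum of $M$ then lies in $[a_-/2,2a_+]$.

**Step 3: Discretization.** Choosing an independent uniform point in each selected cell and taking its quantile produces exact $4p$-wise independent Gaussians. Except with probability $O(n^{-7})$, all these points are at least $n^{-9}$ from 0 and 1. For large $b$, the generated matrix then differs from the Gaussian one by at most $1/n$ in Frobenius norm. This changes only the constants. ∎

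For $K\ge4$ and $\alpha\ge1$, take $d=\lceil C\sqrt K\alpha\rceil$ and define $\varphi$, of degree less than $d$, through the Chebyshev polynomial $T_d$:
$$1-\lambda\varphi(\lambda)=T_d\Big(\frac{K+1-2K\lambda}{K-1}\Big)\Big/T_d\Big(\frac{K+1}{K-1}\Big).\tag{4}$$
The right side has absolute value at most $2^{-\alpha}$ on $[1/K,1]$ and at most 1 on $[0,1]$. Markov's inequality for derivatives gives $|\varphi|\le2d^2$ on $[0,1]$.

**Lemma A.2 (Polynomials on Occupied Registers).** Let $0\preceq P\preceq I$ and $\|\tilde P-P\|\le\eta\le c/d^2$. Then $\|\varphi(\tilde P)-\varphi(P)\|\le d^{O(1)}\eta$. Moreover, $\varphi(\tilde P)$ is added by $O(d)$ instructions and calls to $\tilde P$, with outer distortion $d^{O(1)}$.

*Proof.* Expand $\varphi(\lambda)=\sum_{t<d}c_tU_t(1-2\lambda)$ in Chebyshev polynomials of the second kind. Orthogonality gives $|c_t|\le4d^2$. Put $\tilde W=I-2\tilde P$ and run Clenshaw's recurrence for $t=d-1,\dots,0$:
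$$(\mathsf R_3,\mathsf R_4)\leftarrow(2\tilde W\mathsf R_3-\mathsf R_4+c_t\mathsf R_2,\ \mathsf R_3).$$
Each step is invertible and uses one call. At the end, $\mathsf R_3$ equals $\varphi(\tilde P)\mathsf R_2$ plus a linear function of the initial $\mathsf R_3,\mathsf R_4$.

Add $\mathsf R_3$ to $\mathsf R_1$ and undo the recurrence. Run it again with all $c_t=0$, subtract $\mathsf R_3$ from $\mathsf R_1$, and undo it. The net effect is the required one.

Let $\tilde M=\begin{pmatrix}2\tilde W&-I\\I&0\end{pmatrix}$, and let $M$ be its version for $P$. The blocks of $M^t$ are second-kind Chebyshev polynomials of $I-2P$, so $\|M^t\|\le4(t+1)$. The identity
$$\tilde M^t-M^t=\sum_{i<t}\tilde M^i(\tilde M-M)M^{t-1-i}$$
gives, by induction for $t\le d$, the bounds $\|\tilde M^t\|\le8(d+1)$ and $\|\tilde M^t-M^t\|\le Cd^3\eta$. The second bound proves the error estimate, since $U_t(\tilde W)$ is a block of $\tilde M^t$.

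The inverse of $\tilde M$ is its conjugate by a register swap, so negative powers obey the same bound. After a whole number of steps, the map of a prefix is block triangular, with diagonal blocks $I,I,\tilde M^t$ and other blocks of norm $d^{O(1)}$. A partial step changes norms by a factor $d^{O(1)}$. This bounds the distortion. ∎

### A.2 Proof of Lemma 3.4

We apply Lemma A.1 after conditioning on earlier strips. There are $O(D^3)=O(n^3)$ applications, so all succeed with probability at least $1/2$.

**Step 1: A sketching bound.** Let $S\succeq0$, let $U$ hold its top $d$ eigenvectors, and put $A=S^{1/2}(I-UU^\top)$. Suppose $U^\top Y$ has full row rank and least singular value $\sigma$.

For any $v$, the choice $y=-Y(U^\top Y)^+U^\top v$ makes $U^\top(v+y)=0$. Hence the covariance obtained from $S$ by observing $Y$ is at most $N^\top N$, where $N=A-AY(U^\top Y)^+U^\top$. As in Halko et al. (2011),
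$$\|N\|\le\|A\|+\|AY\|/\sigma,\qquad\|N\|_F\le\|A\|_F+\|AY\|_F/\sigma.\tag{5}$$

**Step 2: Upper bounds.** Take $S=\Sigma_{i-1}$, $Y=Y_i$ and $d=w/2$. Then $\|A\|^2\le2\tau_{i-1}/w$. By (i), (iv) and (5), $\|\Sigma_i\|\le C\tau_{i-1}/w$. This also holds for $i=0$.

For any run $Y$ of at most $2s$ strips after $Y_i$, statement (i) with $A=\Sigma_i^{1/2}$ now gives
$$\|Y^\top\Sigma_iY\|\le Cs\,\tau_{i-1}.\tag{6}$$

**Step 3: Lower bounds.** Let $Y=[Y_{i+1},\dots,Y_{i+t}]$, with $t\le2s$ and $i+t\le D-3$. Take $S=\Sigma_i$, $q=tw$ and $d=q+w$. Applying (ii), (iv) and (5) to the run with two more strips gives
$$\tau_{i+t+2}\le Cs^2\|A\|_F^2 .$$

If $\|A\|_F^2\ge C_0q\|A\|^2$, then (iii) gives $Y^\top SY\succeq c\|A\|_F^2I$. Otherwise, use $S\succeq\|A\|^2UU^\top$ and (iv) to get
$$Y^\top SY\succeq c\|A\|^2(w^2/q)I\succeq cs^{-2}\|A\|_F^2I .$$
In both cases,
$$Y^\top\Sigma_iY\succeq cs^{-4}\tau_{i+t+2}I.\tag{7}$$

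**Step 4: The last block.** By (7) with $t=1$, the columns of $Y_1,\dots,Y_{i_J}$ are independent. So $S_J$ has rank $d=n-i_Jw$, and $Z_{J+1}$ has $d+w$ columns.

Let $U$ be an orthonormal basis of the range of $S_J$. Since $S_J\succeq UU^\top$, statement (iv) shows that $P_{J+1}$ has $d$ eigenvalues at least $cw/s$. Its rank is at most $d$. Thus $S_J^{1/2}Z_{J+1}$ has the same range as $S_J$, and (1) gives $S_{J+1}=0$. This proves (c).

**Step 5: Telescoping.** Let $t_j$ and $t_j'$ be $\tau_{i_j-1}$ and $\tau_{i_j+2}$, rounded up to powers of two. Then (6) and (7) give (a) and (b) for every offset. Also,
$$\prod_{j=1}^{J+1}K_j=\frac{\overline\sigma_0}{\underline\sigma_{J+1}}\prod_{j=1}^J\frac{\overline\sigma_j}{\underline\sigma_j}\le\kappa\,s^{O(m)}\prod_{j=1}^J\frac{\tau_{i_j-1}}{\tau_{i_j+2}} .$$
Multiplying the last product over all $s$ offsets gives
$$\prod_{i=1}^{D-3}\frac{\tau_{i-1}}{\tau_{i+2}}\le\Big(\frac{\tau_0}{\tau_{D-1}}\Big)^3\le(D\kappa)^3 .$$
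For some offset it is therefore at most $(D\kappa)^{3/s}=2^{O(m)}$. That schedule is admissible. ∎

### A.3 Proof of Lemma 3.7

Given $\alpha$, put $\alpha^*=\alpha+4\ell$, $t^*=\lfloor\log(\alpha^*/\ell)\rfloor$ and $\alpha_t=2^{t-t^*}\alpha^*$. Then $\ell\le\alpha_0<2\ell$. We construct programs adding matrices $X_0,\dots,X_{t^*}$ with
$$\|I-PX_t\|\le2^{-\alpha_t-1}.\tag{8}$$
This implies $\|PX_t\|\le2$ and $\|X_t\|\le2K$. Let $N_t$ be the length of the program for $X_t$, and let $b_t$ be the logarithm of its distortion.

**Step 1: A rough inverse.** Take $\varphi$ from (4) with residual $2^{-\alpha_0-2}$. Its degree is $O(\sqrt K\ell)$. Put $X_0=\varphi(\tilde P)$, where $\tilde P$ has accuracy $O(\ell)$. Lemma A.2 gives (8), and
$$N_0\le C\sqrt K\ell^4T,\qquad b_0\le\beta+C(1+\Lambda)\ell .$$

**Step 2: Refinement.** Use the Newton–Schulz iteration $X_{t+1}=X_t(2I-\tilde PX_t)$, now with $\tilde P$ of accuracy $\alpha_{t+1}+3\ell$. We have
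$$I-PX_{t+1}=(I-PX_t)^2+PX_t(\tilde P-P)X_t .$$
The first term has norm at most $2^{-\alpha_{t+1}-2}$. The second has norm at most $4K^{-2}2^{-\alpha_{t+1}}\le2^{-\alpha_{t+1}-2}$. So (8) persists.

**Step 3: Length.** The product rule uses six calls to $X_t$ and four to $\tilde P$. Hence $N_{t+1}\le6N_t+CT\ell^38^t$. Since $6<8$, we get $N_t\le C\sqrt K\ell^4T\,8^t$. As $2^{t^*}\le5\alpha$, it follows that $N_{t^*}\le C\sqrt K\ell^4T\alpha^3$.

**Step 4: Distortion.** A refinement has outer distortion at most $K^{C_3}$, for an absolute $C_3$ that does not depend on $\Lambda$. Fix $\Lambda=C_3$. Then
$$b_{t+1}\le\Lambda\ell+\max\{b_t,\ \beta+\Lambda(\alpha_{t+1}+3\ell)\}.$$
Since $\alpha_{t+1}\ge\alpha_t+\ell$, induction gives $b_t\le\beta+\Lambda\alpha_t+C\ell$, with $C$ independent of $t$.

**Step 5: Assembly.** Form $\gamma(\tilde F-\tilde AX_{t^*}\tilde A')$, with the other three matrices at accuracy $\alpha^*$. By (8), $\|X_{t^*}-P^{-1}\|\le K2^{-\alpha^*-1}$. The total error is at most $7K\gamma2^{-\alpha^*}\le2^{-\alpha}$.

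This takes $O(1)$ calls and has outer distortion $K^{O(1)}$. Since $\alpha^*=\alpha+4\ell\le5\ell\alpha$, both claimed bounds follow. ∎

### A.4 Proof of Theorem 4.1

**Step 1: The program.** Consider a schedule given by Lemma 3.4, and let $\ell_j=\log K_j$. By (2), $\sum_j\ell_j=O(ms)=O(\log\kappa)$. The inequality of arithmetic and geometric means gives $\prod_j\ell_j\le s^{O(m)}$.

The matrices $F^0_{ab}$ are $(1,1)$-computable. Applying Lemma 3.7 to (3) for $j=1,\dots,J$ shows that every $F^J_{ab}$ is
$$\Big(s^{O(m)}\prod_{j\le J}\sqrt{K_j},\ O(\log\kappa)\Big)\text{-computable}.$$

The last pivot $P=F^J_{J+1,J+1}$ is singular. However, the column of $F^J_{J+1,\rm in}$ lies in its range, which is the range of $Z_{J+1}^\top S_J^{1/2}$. We may therefore replace $P^+$ by $\varphi(P)$ from (4), with $K=K_{J+1}$ and $\alpha=C\log(\kappa/\varepsilon)$. The error is at most $K_{J+1}2^{-\alpha}$.

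Apply Lemma A.2, with all four matrices in (3) at accuracy $O(\log(\kappa/\varepsilon))$. This gives a program that adds $-E^\top H^{-1}g/\kappa$ within any prescribed fixed power of $\varepsilon/\kappa$. Its length $N$ and distortion $\Delta$ satisfy
$$N\le\sqrt\kappa\,s^{O(m)}\log^4(\kappa/\varepsilon),\qquad\Delta\le(\kappa/\varepsilon)^{O(1)} .$$
The instruction sequence depends only on the schedule. The length bound thus holds for every admissible schedule, correct or not.

**Step 2: Rounding.** Keep the registers on a grid of spacing $\xi/\sqrt k$. Compute each new coordinate with polylogarithmic scratch space and at most one probe, and then round it. An instruction incurs Euclidean error $O(\xi)$.

Any contiguous part of the program is a prefix composed with the inverse of a prefix, so its norm is at most $\Delta^2$. The accumulated error is therefore $O(N\Delta^2\xi)$. Since $N\le(\kappa/\varepsilon)^{O(1)}$, the choice $\xi=(\varepsilon/\kappa)^C$ keeps the registers below norm $2\Delta$. It also gives
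$$\|\hat x-H^{-1}g\|\le\varepsilon/(4\kappa)$$
over all $O(m)$ groups together.

**Step 3: Memory.** A self-delimiting code stores an integer $z$ in $O(\log(2+|z|))$ bits. By concavity,
$$\text{an integer vector in }\mathbb Z^k\text{ of norm at most }V\sqrt k\text{ takes }O(k\log(2+V))\text{ bits}.\tag{9}$$
Each register therefore takes $O(k\log(\kappa/\varepsilon))$ bits. One more register serves as a buffer for rewriting. A run that exceeds these limits is abandoned.

The program itself is never stored. Its recursion has depth $\log^{O(1)}(\kappa/\varepsilon)$, and each frame holds a few counters and scalars. The coefficients $c_t$ are discrete sine sums of the explicit function (4), and can be recomputed in polylogarithmic space.

**Step 4: Verification and cost.** For each group of rows, accumulate $H\hat x-g$ in one more register, recomputing the groups of $\hat x$ in turn. This takes $O(m^2)$ runs. Probes are repeatable, so all runs describe the same $\hat x$.

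An accepted vector has residual at most $3\varepsilon/4$. Since $H\succeq I$, its error is at most $\varepsilon$. The correct schedule has residual at most $\varepsilon/4$ and is accepted. The expected number of seed draws is thus at most two.

Each draw tries $s^{O(m)}$ schedules, and each instruction takes at most $k$ probes or one matrix-vector product. Padding costs a factor $\log^{O(1)}\kappa$. Multiplying these bounds proves the theorem. ∎

### A.5 Proof of Theorem 4.3

We start from $\theta=0$ and $e=1$, maintain $\|\theta-\theta^*\|\le e$, and stop when $e\le\varepsilon$.

**Step 1: A damped Newton step.** Suppose first that $\chi\le\kappa^{\delta/4}$, and put $\lambda=\chi^2$. Let $H=\nabla^2\mathcal L(\theta)$, $g=\nabla\mathcal L(\theta)$ and
$$d=\theta-\theta^*,\qquad d'=d-(H+\lambda I)^{-1}g .$$
Write $g=\bar Hd$, where $\bar H\succeq I$ is the average Hessian on the segment from $\theta^*$ to $\theta$. Then $\|H-\bar H\|\le\chi/2$, and
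$$\lambda(d-d')=\bar Hd'+(H-\bar H)(d'-d).$$
Take the inner product with $d'$ and expand $\|d\|^2$:
$$\|d\|^2\ge\Big(1+\frac2\lambda\Big)\|d'\|^2-\frac\chi\lambda\|d-d'\|\|d'\|+\|d-d'\|^2\ge\Big(1+\frac1\lambda\Big)\|d'\|^2 .$$
Hence $\|d'\|\le(1-\frac1{4\lambda})e$, and the step has norm at most $2e$.

**Step 2: Computing the step.** Apply Corollary 4.2, with $\delta/2$ and error tolerance $1/(64\lambda)$, to the pair
$$\frac{H+\lambda I}{1+\lambda},\qquad\frac{g}{2e(1+\lambda)} .$$
Round the output as it arrives. This stores the step within $e/(16\lambda)$, in $O(n\log\chi)$ bits by (9).

Update the weights on a grid of spacing $\varepsilon/(8\lambda\sqrt n)$, which adds error at most $e/(16\lambda)$. We may then replace $e$ by $(1-\frac1{8\lambda})e$. There are $O(\lambda\log(1/\varepsilon))$ iterations and $\lambda\le\kappa^{\delta/2}$, which gives the evaluation bound.

**Step 3: Storing the weights.** Always $\|\theta\|\le2$. Keep the lowest $\lceil\log(\lambda/\varepsilon)\rceil$ bits of each integer coordinate in a fixed array, updated in place. The remaining high parts form an integer vector of norm $O(\sqrt n)$, which takes $O(n)$ bits by (9). The total is $n\log(1/\varepsilon)+O(n\log\chi)$ bits.

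**Step 4: Losses far from quadratic.** If $\chi>\kappa^{\delta/4}$, then $\log\kappa=O_\delta(\log\min\{\kappa,\chi\})$, so we can afford ordinary momentum. Nesterov's method has states $(x,z)$ for which
$$V=\mathcal L(x)-\mathcal L(\theta^*)+\tfrac12\|z-\theta^*\|^2$$
contracts by $1-\kappa^{-1/2}$ at each step (see Bansal and Gupta, 2019). By smoothness, $\sqrt V$ is $O(\sqrt\kappa)$-Lipschitz.

Start at $x=z=\theta$, so that $V\le\kappa e^2$. Errors of norm $e\kappa^{-C}$ at each step change $\sqrt V$ by $O(e\kappa^{1-C})$ in total. For large $C$, we reach distance $e/4$ in $O(\sqrt\kappa\log\kappa)$ steps.

Each gradient takes $n+1$ evaluations. The gradient and the displacements from $\theta$ have norm at most $e\kappa^{O(1)}$, so by (9) they take $O(n\log\kappa)$ bits. Store the new weights as in Steps 2 and 3 with $\lambda=1$, halve $e$, and repeat. ∎

### A.6 Proof of Proposition 4.4

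Fix the random string. There are at most $2^M$ outputs and $T2^M$ possible query points.

**Step 1: The answer.** Take $\mathcal L(\theta)=\frac12\|\theta-z\|^2$ with $z$ uniform in the unit ball. The success probability is at most $2^M\varepsilon^n$. This gives the first bound.

**Step 2: A hidden tube.** Let $r=C'\min\{\kappa,\chi\}^{-1/3}$ for a large constant $C'$. We may assume $r\le1$, since otherwise the claim is trivial. Let $\psi$ be a smooth radial function with values in $[0,1]$, equal to 1 near the origin and to 0 outside the unit ball.

Write $\theta=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, draw $z$ uniformly from the ball of radius $1/2$ in $\mathbb R^{n-1}$, and define
$$\mathcal L_\pm(t,y)=t^2+\frac\kappa4\|y-z\|^2\pm\frac12\sin(t)\,\psi\Big(\frac{y-z}r\Big).$$
The $tt$ entry of the Hessian lies in $[3/2,5/2]$. The mixed block has norm $O(1/r)$, and the $yy$ block is $\frac\kappa2I+O(r^{-2})$. The third derivative has norm $O(r^{-3})$. For large $C'$, both losses therefore satisfy Assumption 3.1.

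The minimizers are $(\mp t_*,z)$, where $4t_*=\cos t_*$. As $t_*>0.24$, no output is accurate for both losses. The two losses agree whenever $\|y-z\|\ge r$.

The probability that some possible query point has $\|y-z\|<r$ is at most $T2^M(2r)^{n-1}$. Outside this event, a uniformly random sign is handled correctly with probability at most $1/2$. Success probability $2/3$ thus forces $T2^M(2r)^{n-1}\ge1/3$, which is the second bound. ∎
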